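# Extreme learning machine for ranking: Exponential width and the price of random hidden nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking function only has to reproduce an order, so lower bounds for regression do not tell us how wide an extreme learning machine (ELM) must be in order to rank. We show that, for targets depending on a few directions of $\mathbb R^d$, every combination of $n$ random sigmoid nodes ranks like a polynomial of degree $O(\log n/\log(d/\log n))$. This holds up to exponential width, with no restriction on the output weights or the training loss. Consequently, a target that $O(d)$ trained nodes can rank requires $e^{\Theta(d)}$ normalized random nodes, and a smaller exponential number does essentially no better than guessing. At every scale of the hidden weights, $\exp(d^{\Omega(1)})$ nodes are necessary. In contrast, a hidden layer designed without knowledge of the target ranks the same family with $e^{O(\sqrt d\log d)}$ nodes, although no such layer can fit it in least squares.

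**Keywords:** Learning theory; Ranking; Extreme learning machine; Approximation error; Anti-concentration

## 1. Introduction

The extreme learning machine (ELM) of Huang, Zhu, and Siew (2006) draws its hidden layer at random and trains only the output weights. Chen, Peng, Zhou, Li, and Pan (2014) asked whether this system is suitable for ranking. They proposed ELMRank and bounded its sample error under the least square ranking loss. They left open both the approximation error and the choice of other losses, after observing weaker results for pairwise misranking.

Both issues lead to one question: how many random nodes are needed before *some* output weights rank well? The answer limits every loss and every regularizer at once.

For least squares, much is known. Fu and Wang (2026) obtained optimal Sobolev rates for sigmoid nodes. In high dimension, random nodes fit only low degree polynomials (Ghorbani, Mei, Misiakiewicz, & Montanari, 2021) and cannot efficiently approximate even one neuron (Kamath, Montasser, & Srebro, 2020; Yehudai & Shamir, 2019). These lower bounds do not apply to ranking, since a monotone neuron is ranked perfectly by a linear score.

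Less is known for errors that depend only on signs. Daniely and Malach (2020) use the hinge loss and bounded weights. Forster (2002) requires every sign to be correct, and approximate sign rank concerns worst-case distributions (Bindua, Hatami, Karimi, & Robere, 2026). Precise asymptotics describe particular estimators at polynomial width (Wen, Hu, Lu, Fan, & Misiakiewicz, 2025). Kamath et al. (2020) showed that a strong explicit bound for arbitrary features under the zero-one loss would resolve a long-standing problem in circuit complexity.

In this paper we use the structure of the random layer to prove such a bound for ELM. The main contributions are the following.

- Every ELM score ranks like a random polynomial of low degree in the target directions (Theorem 2). The theorem is uniform over all output weights.
- To our knowledge, we obtain the first exponential lower bound for random nodes under the misranking error with unrestricted output weights. For a target with $K$ oscillations, the required number of normalized nodes is $(2d/K)^{\Theta(K)}$ (Theorem 3).
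- For ranking, random layers can be exponentially wider than other untrained layers (Theorem 4). Hence no argument valid for arbitrary features could prove our lower bound.

Section 2 introduces the setting and proves a representation theorem. Section 3 contains the generalization analysis, Section 4 gives the applications, and Section 5 concludes.

## 2. ELM-based ranking

Let $\sigma(z)=1/(1+e^{-z})$. The hypothesis space is
$$\mathcal M_n=\Big\{f=\sum_{i=1}^n\beta_i\,\sigma(\alpha_i\cdot x+b_i):\ \beta\in\mathbb R^n\Big\}.$$
In a *random layer of range $r$*, the parameters $(\alpha_i,b_i)$ are independent and uniform on $[-r,r]^{d+1}$. The layer is *normalized* if $r\le d^{-1/2}$.

Let $x,x'$ be independent inputs, and let the label be $f^*(x)$, whose law has no atoms. The pairwise misranking error, with ties counted as one half, is
$$\mathcal L(f)=\tfrac12-\tfrac12E\big[\operatorname{sgn}(f(x)-f(x'))\operatorname{sgn}(f^*(x)-f^*(x'))\big].$$
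Guessing has error $1/2$. For every $\zeta>0$,
$$\mathcal L(f)\le 2P\{|f-f^*|>\zeta\}+P\{|f^*(x)-f^*(x')|\le2\zeta\}.\tag{1}$$

The target depends on $t=\Pi x$, where $\Pi$ projects orthogonally onto a subspace $U$ of fixed dimension $k$. For $\kappa\ge1$, we call the input *$\kappa$-regular* if:

- $t$ is independent of $x-t$;
- for every unit vector $w$, the variable $w\cdot x$ has density and second moment at most $1$;
- the total variation distance between $x$ and $x+v$ is at most $\kappa\|v\|$ for every $v$.

The standard Gaussian input is $1$-regular. The uniform input on $[-\sqrt3,\sqrt3]^d$ is $\sqrt d$-regular when $U$ is a coordinate subspace.

We use two facts about the sigmoid:
$$\sup_{\mathbb R}\frac{|\sigma^{(j)}|}{j!}\le1\quad(j\ge0),\qquad \frac{|\sigma^{(m)}(0)|}{m!}\ge2\pi^{-m-1}\quad(m\text{ odd}).\tag{2}$$
The first is Cauchy's estimate, since $|\sigma|\le1$ for $|\operatorname{Im}z|\le\pi/2$. The second follows from $\sigma(z)=\frac12+\sum_{l\text{ odd}}(z-\mathrm i\pi l)^{-1}$.

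The following representation theorem adapts the classical small weight argument (Mhaskar, 1996).

**Theorem 1.** *Let $D$ be odd and $n\ge\binom{d+D+1}{D}$. Let $(\alpha_i,b_i)=rv_i$, with $v_i$ independent and uniform on $[-1,1]^{d+1}$. Almost surely, every polynomial $p$ of degree at most $D$ is a locally uniform limit of functions in $\mathcal M_n$ as $r\to0$. The convergence is uniform over bounded sets of such polynomials.*

**Proof.** Almost surely, the matrix of monomials of degree at most $D$ evaluated at the $v_i$ has full rank. We may therefore prescribe all moments $\sum_i\beta_iv_i^\gamma$ with $|\gamma|\le D$. Set those with $|\gamma|<D$ to zero. Choose the others, linearly in $p$, so that $\sum_i\beta_i(v_i\cdot(x,1))^D=p(x)$. Then
$$\sum_i\beta_i\sigma(rv_i\cdot(x,1))=\frac{\sigma^{(D)}(0)}{D!}r^Dp(x)+O(r^{D+1}).$$
The leading coefficient is nonzero by (2), and we divide by it. ∎

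## 3. Generalization analysis

We now prove a converse to Theorem 1. The letter $C$ denotes absolute constants, while $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon\in(0,1/2)$ and $k$.

**Definition 1.** A score $f$ is *$\varepsilon$-imitated in degree $D$* if $x$ can be coupled with a random polynomial $p$ on $U$, of degree at most $D$ and independent of $t$, such that two independent copies satisfy
$$P\{\operatorname{sgn}(f(x)-f(x'))\ne\operatorname{sgn}(p(t)-p'(t'))\}\le\varepsilon.$$

In this case $|\mathcal L(f)-\mathcal L(p)|\le\varepsilon$, where $\mathcal L(p)$ is computed from $p(t)-p'(t')$. Write
$$Q_f(\lambda)=\sup_{y\in\mathbb R}P\{|f(x)-y|<\lambda\}.$$
The imitation error splits into a truncation error and a concentration error.

**Proposition 1.** *If $p$ has degree at most $D$ and is independent of $t$, then for every $\lambda>0$ the score $f$ is imitated in degree $D$ with error at most*
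$$2P\{|f(x)-p(t)|\ge\lambda/2\}+Q_f(\lambda).$$

**Proof.** The signs agree when $|f(x)-f(x')|\ge\lambda$ and both truncation errors are below $\lambda/2$. ∎

The difficulty is to bound $Q_f$ for all $\beta$, including weights chosen to make the nodes cancel. A related small ball estimate, under fast decay of Hermite coefficients, appears in Celentano, Misiakiewicz, and Montanari (2021). We need only the following deterministic property.

**Definition 2.** Put $w_i=\alpha_i/\|\alpha_i\|$. The layer is *$(a,\delta)$-generic* if, for all $i\ne j$,
$$a/2\le\|\alpha_i\|\le a,\quad |b_i|\le\|\alpha_i\|,\quad |w_i\cdot w_j|\le\delta,\quad\|\Pi w_i\|\le\delta.$$
We assume $n\ge2$ and set $\ell=\lceil\log n/\log(1/\delta)\rceil$, so that $n\le\delta^{-\ell}$.

**Lemma 1.** *There is $c=c(k)>0$ such that, for $d\ge1/c$ and $d\le n\le e^{cd}$, a random layer is $(r\sqrt d,\delta)$-generic with probability at least $1-1/n$, where*
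$$\delta=\sqrt{\frac{40k\log n}{d}},\qquad \ell\le\frac{8\log n}{\log(d/\log n)}.$$

**Proof.** Hoeffding's inequality gives $P\{\|\alpha_j\|<r\sqrt d/2\}\le e^{-d/72}$. It also gives $P\{|\alpha_j\cdot v|>r\sqrt{10\log n}\}\le2n^{-5}$ for a unit vector $v$ independent of $\alpha_j$. Take a union bound, with $v$ ranging over the other $w_i$ and an orthonormal basis of $U$. The bound on $\ell$ follows from $\log(1/\delta)\ge\frac14\log(d/\log n)$. ∎

We recall three classical facts. See Borwein and Erdélyi (1995) for (a) and Petrov (1995) for (b). Part (c) follows from Mehler's formula.

**Lemma 2.** *(a) (Remez) If $T$ is a polynomial of degree at most $j$ and $J$ is an interval, then $|T|\ge(\varepsilon/4)^j\sup_J|T|$ outside a subset of $J$ of relative measure $\varepsilon$. The coefficients of $T$ are at most $C^j\sup_{[0,1]}|T|$ in modulus.*

*(b) (Kolmogorov–Rogozin) Let $X_i$ be independent, and let $X_i$ give mass at most $q_i$ to every interval of length $\lambda$. Then $\sum X_i$ gives every such interval mass at most $C(\sum(1-q_i))^{-1/2}$.*

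*(c) Let $Y,Y'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$. If $u,v$ are orthogonal to all polynomials of degree at most $D$, then $|Eu(Y)v(Y')|\le|\varrho|^{D+1}\|u\|_2\|v\|_2$.*

### 3.1. Smooth nodes

In this subsection the input is $\kappa$-regular and the layer is $(a,\delta)$-generic. The idea is that a high derivative in the direction of one node isolates that node.

**Lemma 3.** *Let $m$ be odd and $a\le Am$. There is $c=c(\varepsilon,A)\in(0,1)$ such that, with $\eta=c$ for $a\le1$ and $\eta=c/m^2$ for $a>1$,*
$$P\big\{|\sigma^{(m)}(\alpha_i\cdot x+b_i)|/m!<\eta^m\big\}\le2\varepsilon .$$

**Proof.** The variable $z=\alpha_i\cdot x+b_i$ has density at most $2/a$. With probability at least $1-\varepsilon$ it lies in $J=[-Ra,Ra]$, where $R=1+\varepsilon^{-1/2}$.

Suppose $a\le1$. Since $\sigma'=\sigma(1-\sigma)$, we have $\sigma^{(m)}/m!=T(\sigma)$ for a polynomial $T$ of degree $m+1$. By (2), $|T(1/2)|\ge2\pi^{-m-1}$. The sigmoid is bi-Lipschitz on $J$, with constants depending only on $\varepsilon$. Lemma 2(a) on $\sigma(J)$ therefore gives $|T(\sigma(z))|\ge c^m$ outside a subset of $J$ of length $\varepsilon a/2$.

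Suppose $a>1$. Write $\sigma^{(m)}(z)=N(e^z)/(1+e^z)^{m+1}$, where $N$ has degree $m$ and leading coefficient $\pm1$. Let $h=\varepsilon/(8m)$. If $z\ge0$ is at distance at least $h$ from $\log|\zeta|$ for each root $\zeta$ of $N$, then $|e^z-\zeta|\ge he^z/2$. Hence
$$|\sigma^{(m)}(z)|\ge\tfrac12e^{-z}(h/4)^m.$$
Since $|\sigma^{(m)}|$ is even, the excluded set has length at most $4mh$ and probability at most $\varepsilon$. Now use $|z|\le RAm$ and $m!\le m^m$. ∎

**Lemma 4.** *In the setting of Lemma 3, suppose $n(2\delta)^m\le\eta^m/2$ and $\|\beta\|_\infty=1$. Then*
$$Q_f(\lambda)\le4\varepsilon\qquad\text{for}\quad\lambda=\big(c_\varepsilon\eta^2\min(1,a)/\kappa\big)^m.$$

**Proof.** Say $|\beta_1|=1$, and put $v=\alpha_1/\|\alpha_1\|^2$. Then $\alpha_1\cdot v=1$ and $|\alpha_j\cdot v|\le2\delta$ for $j\neq1$. Fix $y$ and let $F(s)=f(x+sv)-y$. By (2), $|F^{(2m)}|/(2m)!\le2$ everywhere. By Lemma 3, with probability at least $1-2\varepsilon$,
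$$|F^{(m)}(0)|/m!\ge\eta^m-n(2\delta)^m\ge\eta^m/2 .$$

Fix such an $x$, and let $T$ be the Taylor polynomial of $F$ of degree $2m-1$ at zero. On $[0,h]$ we have $|F-T|\le2h^{2m}$. Both parts of Lemma 2(a) together give $c_1=c_1(\varepsilon)>0$ such that $|T|\ge4(c_1\eta h)^m$ on all but an $\varepsilon$ fraction of $[0,h]$. Choose
$$h=\min\{c_1\eta,\ \varepsilon a/(2\kappa)\}.$$
Then $|F|\ge(c_1\eta h)^m\ge\lambda$ on the same set.

Thus $P\{|f(x+sv)-y|<\lambda\}\le3\varepsilon$ for an independent $s$ uniform on $[0,h]$. Since $\kappa\|sv\|\le\varepsilon$, replacing $x+sv$ by $x$ costs at most $\varepsilon$. ∎

### 3.2. Steep nodes

Steep nodes saturate, and the preceding argument fails. We use instead the roughness of their sum. In this subsection $x,\tilde x$ are independent standard Gaussian vectors, $D=10\ell$, and $Y_i=(w_i\cdot x,w_i\cdot\tilde x)$. A function is called *high* if it is orthogonal, for the Gaussian measure, to all polynomials of degree at most $D$.

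If $|w_i\cdot w_j|\le2\delta$ for $i\ne j$ and $\delta$ is small, Lemma 2(c) gives
$$\Big\|\sum_i\beta_iu_i(Y_i)\Big\|_2^2\le2\sum_i\beta_i^2\|u_i\|_2^2\qquad\text{for high }u_i.\tag{3}$$

**Lemma 5.** *Suppose $|w_i\cdot w_j|\le2\delta$ for $i\neq j$, and $8q\delta<1$. Let $u_1,\dots,u_q:\mathbb R^2\to[-1,1]$, of which $s$ are high. Then*
$$\Big|E\prod_{i\le q}u_i(Y_i)-\prod_{i\le q}Eu_i(Y_i)\Big|\le C^q(8q\delta)^{\max\{1,\,s(D+1)/2\}}.$$

**Proof.** Let $I+B$ be the Gram matrix of $w_1,\dots,w_q$, so that $\|B\|\le2q\delta$. Let $\varphi_z$ be the Gaussian density with covariance $(I+zB)\otimes I_2$. It extends holomorphically to $|z|\le1/(8q\delta)$, with $\int|\varphi_z|\le C^q$. Put $G(z)=\int\varphi_z\prod u_i$.

The heat equation reads $\partial_z\varphi_z=\sum_{i<j}B_{ij}\nabla_i\cdot\nabla_j\varphi_z$. Hence the $l$th derivative of $\varphi_z$ at zero is $\varphi_0$ times a polynomial of total degree at most $2l$. A monomial contributes to $G^{(l)}(0)$ only if its degree exceeds $D$ in each of the $s$ high blocks. So $G^{(l)}(0)=0$ when $2l<s(D+1)$. Apply the Schwarz lemma to $G(z)-G(0)$ at $z=1$. ∎

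**Lemma 6.** *There are $A,c>0$, depending only on $\varepsilon$, with the following property. Let $\delta\le c$, $\ell\le\delta^{-c}$ and $|w_i\cdot w_j|\le2\delta$ for $i\ne j$. Let*
$$f=\sum_i\beta_ig_i(w_i\cdot x),\qquad g_i(\xi)=\sigma(a_i(\xi-\theta_i)),$$
*where $a_i\ge A\ell^8$, $|\theta_i|\le2$, $\|\beta\|_2=1$ and $\|\beta\|_\infty\le\delta^{1/20}$. Then $Q_f(\delta^{1/8})\le\sqrt{5\varepsilon}$.*

**Proof.** *Step 1: separating the jump.* Put $\chi_i(\xi)=(1-(\xi-\theta_i)^2)_+$. Let $q_i$ be the projection of $g_i$ onto polynomials of degree at most $D$, for the Gaussian measure weighted by $\chi_i$. Then $\psi_i=(g_i-q_i)\chi_i$ is high.

By Markov's polynomial inequality, $|q_i|$ exceeds half its maximum over $[\theta_i-1,\theta_i+1]$ on a set of weighted measure at least $1/(CD^4)$. Hence $|q_i|\le CD^2$ and $|q_i'|\le CD^4$ on this interval. Also $g_i'(1-\chi_i)\le C$. So, for some $M=CD^4$, we have $|\psi_i|\le M$, and $g_i-\psi_i=g_i(1-\chi_i)+q_i\chi_i$ is $M$-Lipschitz.

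Write $g_i-\psi_i=p_i+e_i$, with $p_i$ a polynomial of degree at most $D$ and $e_i$ high. Fix $y$. Summing with the weights $\beta_i$ gives
$$f-y=P_0+\Psi+\mathsf E,$$
where $\Psi$ collects the $\psi_i$, $\mathsf E$ collects the $e_i$, and $P_0$ is a polynomial of degree at most $D$. Since $\psi_i+e_i$ is the high part of $g_i$, (3) gives $\|\Psi+\mathsf E\|_2\le2$.

Let $x_\omega=x\cos\omega+\tilde x\sin\omega$ and $\Delta F=F(x_\omega)-F(x)$. We take $\omega=c_2/M^2$, with $c_2=c_2(\varepsilon)$ small, and choose $A$ so that $a_i\omega\ge1$.

*Step 2: two increments are small.* Each $\Delta e_i$ is the high part of $\Delta(g_i-\psi_i)$. Thus (3) gives $\|\Delta\mathsf E\|_2\le2M\omega$.

For $P_0$ we use the circle argument of Kane (2011). The function $\theta\mapsto P_0(x_\theta)$ either vanishes identically or has the form $\text{const}\cdot e^{\mathrm ij\theta}\prod_l(e^{\mathrm i\theta}-\zeta_l)$, with $|j|\le D$ and at most $2D$ factors. Outside an $\varepsilon$ fraction of angles, each factor has modulus at least $\varepsilon/(CD)$. Comparing the factors at $\theta$ and $\theta+\omega$, and using rotation invariance, we get
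$$P\{|\Delta P_0|>C_\varepsilon D^2\omega|P_0(x)|\}\le\varepsilon.\tag{4}$$

*Step 3: the remaining increment is large.* With probability at least $\omega/C$, we have $w_i\cdot x\le\theta_i-\omega$ and $w_i\cdot x_\omega\ge\theta_i+\omega$. On this event $\Delta g_i\ge\sigma(1)-\sigma(-1)$. Since $\|\Delta(g_i-\psi_i)\|_2\le M\omega$, it follows that
$$S^2:=\sum_i\beta_i^2\|\Delta\psi_i\|_2^2\ge\omega/C.$$
The variables $X_i=\beta_i\Delta\psi_i/S$ are high functions of $Y_i$, and $|X_i|\le N|\beta_i|$ with $N\le C_\varepsilon\ell^8$.

Fix $q$ and expand $E(\sum X_i)^q$. The tuples in which exactly $s$ indices occur once have total weight $\sum\prod|\beta_i|\le C_qn^{s/2}$. Since $n\le\delta^{-\ell}$ and $D=10\ell$, Lemma 5 shows that this moment differs by at most $C_qN^q\delta$ from its value for independent $X_i$. The independent sum is centered, has variance one, and has summands bounded by $N\delta^{1/20}$.

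Consequently, for any fixed $q_0$ and small enough $c$, the first $q_0$ moments of $\sum X_i$ are arbitrarily close to those of a standard normal variable. By the method of moments, we can choose $q_0$ and then $c$, depending only on $\varepsilon$, so that
$$P\{|\Delta\Psi|\le\varepsilon S\}\le2\varepsilon.\tag{5}$$

*Step 4: conclusion.* Let $\mathcal A=\{|f-y|<\delta^{1/8}\}$. The Hermite expansion of its indicator gives $P\{x,x_\omega\in\mathcal A\}\ge P(\mathcal A)^2$.

On the joint event, $|\Delta f|\le2\delta^{1/8}$ and $|P_0(x)|\le1+|(\Psi+\mathsf E)(x)|$. By (4) and two uses of Chebyshev's inequality, outside probability $3\varepsilon$ this forces
$$|\Delta\Psi|\le2\delta^{1/8}+C_\varepsilon M\omega,$$
where $C_\varepsilon$ does not depend on $c_2$. Since $M\omega=\sqrt{c_2\omega}$, the right side is at most $\varepsilon S$ when $c_2$, and then $c$, are small. By (5), $P(\mathcal A)^2\le5\varepsilon$. ∎

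We remove the condition on $\|\beta\|_\infty$ by the critical index method (Diakonikolas, Gopalan, Jaiswal, Servedio, & Viola, 2010; Servedio, 2007). Order the weights so that $|\beta_1|\ge|\beta_2|\ge\cdots$, and put
$$\tau_j^2=\sum_{i>j}\beta_i^2,\qquad L=\lfloor\delta^{-1/4}\rfloor.$$

**Lemma 7.** *Let the layer be $(a,\delta)$-generic, with $a\ge4A\ell^8$, $\delta\le c_\varepsilon$ and $\ell\le\delta^{-c_\varepsilon}$. If $\tau_L>0$, then $Q_f(\delta^{1/8}\tau_L)\le C\sqrt\varepsilon$.*

**Proof.** Suppose first that $|\beta_{j+1}|\le\delta^{1/20}\tau_j$ for some $0\le j<L$. Let $\Pi_j$ project onto the span of $w_1,\dots,w_j$. Their Gram matrix is at least $I/2$, so $\|\Pi_jw_i\|\le2\delta\sqrt L$ for $i>j$.

Condition on $\Pi_jx$, whose norm is at most $\delta^{-1/2}$ outside probability $L\delta$. The first $j$ nodes become constants. As functions of the remaining Gaussian coordinates, the other nodes have slopes at least $a/4$, thresholds at most $2$ in modulus, and directions with inner products at most $2\delta$ in modulus. Apply Lemma 6 to the weights $\beta_i/\tau_j$ for $i>j$, and use $\tau_j\ge\tau_L$.

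Otherwise, $\tau_{j+1}^2\le(1-\delta^{1/10})\tau_j^2$ for all $j<L$. Let $L_0=\lceil1/\varepsilon\rceil$. For small $c_\varepsilon$ we have $\delta^{1/10}(L-L_0)\ge6\log n$, so
$$\tau_L\le n^{-3}\tau_{L_0}\le n^{-5/2}|\beta_{L_0}|.$$
The nodes beyond $L$ contribute at most $\sqrt n\,\tau_L$. Hence $|f-y|<\delta^{1/8}\tau_L$ confines the sum of the first $L$ terms to a fixed interval of length $|\beta_{L_0}|/4$.

The vector $(w_i\cdot x)_{i\le L}$ is within total variation $CL\delta$ of a standard Gaussian vector. Each node is below $1/4$ with probability at least $1/C$, and likewise above $3/4$. Lemma 2(b) bounds the probability of the interval by $CL_0^{-1/2}+CL\delta$. ∎

### 3.3. The main result

**Theorem 2.** *Fix $k$ and $\varepsilon$. There are $A_1,c>0$ such that, for every $(a,\delta)$-generic layer with $\delta\le c$, every $f\in\mathcal M_n$ is $\varepsilon$-imitated in degree $D$ in each of the following cases.*

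*(i) The input is $\kappa$-regular, $a\le1$, and $D=10\nu\ell$, where $\nu\ge1$ is an integer with $\kappa\le\delta^{1-\nu}$.*

*(ii) The input is standard Gaussian, $\ell\le\delta^{-c}$, $a\ge A_1\ell^8$, and $D=10\ell$.*

*(iii) The input is standard Gaussian, $\ell\le\delta^{-c}$, $a$ is arbitrary, and $D=10\ell^8$.*

**Proof.** It suffices to obtain error $C\sqrt\varepsilon$ and then rename $\varepsilon$. We may assume $\|\beta\|_\infty=1$.

(i) Let $p$ be the Taylor polynomial of degree $D-1$ at zero of $s\mapsto f(x-t+s)$, $s\in U$. It depends only on $x-t$, so it is independent of $t$. By (2), with probability at least $1-\varepsilon$,
$$|f(x)-p(t)|\le n\big(a\delta\sqrt{k/\varepsilon}\big)^D.\tag{6}$$
Take $m=2\ell+1$. For small $\delta$ we have $2\delta/\eta\le\delta^{1/2}$, so Lemma 4 applies and gives $\lambda\ge a^m\delta^{\nu m}$. The right side of (6) is at most $a^D\delta^{D/2-\ell}\le\delta\lambda$. Proposition 1 gives error at most $6\varepsilon$.

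(ii) Take $A_1=4A$ and order the weights as in Lemma 7. We tilt $U$ so that the largest terms are constant along it. Let $\tilde U$ be the projection of $U$ onto the orthogonal complement of $\{w_i:i\le L\}$, with projector $\tilde\Pi$. Then
$$\|\Pi-\tilde\Pi\|\le C\delta\sqrt L,\qquad\|\tilde\Pi w_i\|\le\sqrt\delta .$$
Write $x=\tilde t+x^\perp$ with $\tilde t=\tilde\Pi x$. Let $x^\circ=\tilde t^\circ+x^\perp$, where $\tilde t^\circ$ is an independent copy of $\tilde t$.

Decompose $f=f_0+P_1+H$. Here $f_0$ consists of the terms with $i\le L$, while $P_1$ and $H$ collect the polynomial and high parts of the other nodes. Then $f_0(x)=f_0(x^\perp)$.

The variables $w_i\cdot x$ and $w_i\cdot x^\circ$ have correlation at least $1-\delta$. Any threshold separates them with probability at most $C\sqrt\delta$. A sigmoid is a mixture of thresholds, so its mean square increment is at most $C\sqrt\delta$, and the same holds for its high part. Correlations involving distinct nodes are at most $2\delta$ in modulus. Lemma 2(c) therefore yields
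$$E(H(x)-H(x^\circ))^2\le C\sqrt\delta\,\tau_L^2.\tag{7}$$

Given $x^\perp$, the relation $t=\Pi\tilde t+\Pi x^\perp$ determines $\tilde t$ as an affine function of $t$. Hence
$$p(t)=f_0(x^\perp)+P_1(\tilde t+x^\perp)+H(x^\circ)$$
is a polynomial of degree at most $D$ in $t$, with coefficients determined by $(x^\perp,\tilde t^\circ)$.

Given $x^\perp$, the vector $t$ is Gaussian with mean $\Pi x^\perp$ and covariance $\Pi\tilde\Pi\Pi$. So the law of $(t,x^\perp)$ is within total variation $C_k\delta^{7/8}$ of the product of its marginals. By maximal coupling, we may replace $x^\perp$ in the coefficients by a copy independent of $t$. This changes $p$ with probability at most $C_k\delta^{7/8}$.

If $\tau_L=0$, then $f(x)=p(t)$ outside that event. Otherwise, apply Proposition 1 with $\lambda=\delta^{1/8}\tau_L$, using (7) and Lemma 7.

(iii) It remains to treat $1<a<A_1\ell^8$. Use the polynomial from (i), with $m=2\ell^8+1$. For small $c$ we have $\eta\ge\delta^{1/4}$ and $a\delta\sqrt{k/\varepsilon}\le\delta^{1/2}$. Lemma 4 applies with $\lambda\ge\delta^m$, and the right side of (6) is at most $\delta^{D/2-\ell}\le\delta\lambda$. Proposition 1 completes the proof. ∎

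The degree in Theorem 2 does not depend on $\varepsilon$ or on the output weights. For Gaussian inputs, part (i) has $\nu=1$ and covers widths up to $e^{cd}$. For the cube, one may take $\nu=3$ whenever $\log n\le\sqrt d/(40k)$. Part (ii) includes the customary range $r=1$.

## 4. Applications

Throughout this section the input is standard Gaussian.

### 4.1. The width needed to beat guessing

For a unit vector $u$ and $K\ge1$, consider the target $f^*_u(x)=\sin(Ku\cdot x)$. The last term of (1) tends to zero with $\zeta$, uniformly in $K$. A staircase approximation therefore ranks this target to any fixed accuracy with $O(K)$ trained sigmoid nodes.

Let $W(d,K)$ be the least $n$ for which some normalized random layer satisfies, for each $u$, $\inf_{\mathcal M_n}\mathcal L\le1/4$ with probability at least $1/2$.

**Theorem 3.** *For each $\varepsilon$ there is $c>0$ such that the following holds for $n\ge d\ge1/c$ and each $u$. With probability at least $1-1/n$ over the random layer,*
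$$\inf_{f\in\mathcal M_n}\mathcal L(f)\ge\frac12-\varepsilon-\frac{C\log n}{K\log(d/\log n)},\tag{8}$$
*provided that either $r\le d^{-1/2}$ and $n\le e^{cd}$, or $r\ge d^{-1/4}$ and $n\le\exp(d^c)$. For every $r>0$ and $n\le\exp(d^c)$, the same holds with last term $C(\log n/\log d)^8/K$.*

*Moreover, there is an absolute constant $K_0$ such that, uniformly for $K_0\le K\le d$,*
$$\log W(d,K)=\Theta\big(K\log(2d/K)\big).\tag{9}$$

**Proof.** Identify $t$ with $u\cdot x$. Let $\psi$ have period $2\pi/K$ and satisfy $|\psi|\le1$. After subtracting its average over a period, $\psi$ has a primitive bounded by $C/K$. Integration by parts gives $|\operatorname{Cov}(1_J(t),\psi(t))|\le C/K$ for every interval $J$.

Let $p$ have degree at most $D$ and let $\Phi:\mathbb R\to[-1,1]$ be monotone. Each superlevel set of $\Phi\circ p$ is a union of at most $D+1$ intervals. Hence
$$|\operatorname{Cov}(\Phi(p(t)),\psi(t))|\le CD/K.\tag{10}$$
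This remains true for a random $p$ independent of $t$.

Put $\Phi(y)=E\operatorname{sgn}(p(t)-y)$ and $\Phi^*(y)=E\operatorname{sgn}(\sin Kt-y)$. Condition on $(p',t')$ and apply (10) to the two signs in the definition of $\mathcal L$. This gives
$$1-2\mathcal L(p)=E\big[\Phi(p'(t'))\,\Phi^*(\sin Kt')\big]+O(D/K).$$
Both factors have mean zero, so a second use of (10) gives $\mathcal L(p)\ge1/2-CD/K$. Lemma 1 and Theorem 2 now yield (8) and its version for every $r$.

For the lower bound in (9), take $\varepsilon=1/8$. When $K\ge K_0$, (8) excludes $n=d$, and hence all smaller widths. For $n=W(d,K)$ it forces either $\log n>cd$ or
$$\log n\ge C^{-1}K\log(d/\log n).$$
Treating $\log n\ge\sqrt{Kd}$ and $\log n<\sqrt{Kd}$ separately gives $\log n=\Omega(K\log(2d/K))$.

For the upper bound, a Taylor polynomial of odd degree $D=O(K)$ approximates $\sin Kt$ to any fixed accuracy on any fixed interval. Theorem 1 and (1) give $W(d,K)\le\binom{d+D+1}{D}$. ∎

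Since (8) covers all of $\mathcal M_n$, it applies to ELMRank and to every variant with another loss or penalty, for any sample size.

### 4.2. One neuron and two neurons

The target $\sigma(u\cdot x)$ has the same order as a linear function. By Theorem 1, $d+2$ random nodes of small range rank it arbitrarily well. Adding one more neuron changes this completely.

**Corollary 1.** *Let $f^*(x)=\sigma(u_1\cdot x)+\sigma(u_2\cdot x)$, with $u_1,u_2$ orthonormal. For each $B\ge1$ there is $\gamma>0$ such that, for all large $d$, all $n\le d^B$ and every range $r$, we have $\inf_{\mathcal M_n}\mathcal L\ge\gamma$ with probability at least $1-1/d$.*

**Proof.** We may assume $n\ge d$. Theorem 2(iii) gives a degree $D$ depending only on $B$. For $y\in(0,1)$, let $e(y)$ be the infimum of $P\{\operatorname{sgn}q(t)\ne\operatorname{sgn}(f^*(x)-y)\}$ over polynomials $q$ of degree at most $D$.

If $e(y)=0$, compactness of the unit sphere of polynomials gives a nonzero $q$ with error zero. This $q$ vanishes on the curve $\sigma(t_1)+\sigma(t_2)=y$. Put $s=\sigma^{-1}(y)$. Along the curve, $0<s-t_1=O(e^{t_2})$ as $t_2\to-\infty$. Write $q=(t_1-s)^jq_0$ with $q_0(s,\cdot)\not\equiv0$. Then $q_0$ also vanishes on the curve, so $q_0(s,t_2)\to0$ as $t_2\to-\infty$, a contradiction.

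Thus every random polynomial of degree at most $D$, independent of $t$, satisfies
$$\mathcal L(p)\ge\tfrac12E\big[e(f^*(x'))1_{\{f^*(x')<1\}}\big]=:2\gamma>0.$$
Apply Theorem 2 with $\varepsilon=\gamma$. ∎

### 4.3. Comparison with designed hidden layers

A hidden layer can be fixed before seeing the data without being random. The construction below uses the square root degree phenomenon of Aspnes, Beigel, Furst, and Rudich (1994) and Alman and Williams (2017). Part (b) is the standard dimension argument (Kamath et al., 2020), included for comparison.

**Theorem 4.** *Let $K=d$, with $d$ large.*

*(a) For each fixed $\varepsilon$, there is a single layer of $\exp(C_\varepsilon\sqrt d\log d)$ sigmoid nodes whose span contains, for every $u$, a score with $\mathcal L\le\varepsilon$ for the target $f_u^*$.*

*(b) For any $n$ square integrable features there is a $u$ such that every $f$ in their span has excess least square ranking risk*
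$$2\operatorname{Var}(f-f_u^*)\ge2\operatorname{Var}(f_u^*)-2(n+1)e^{-d/C}.$$

**Proof.** (a) Let $s_j(\xi)=Ku_j\xi\bmod2\pi$ on $[-d,d)$, extended with period $2d$. Its variation over a period is $O(d^2)$. Its Fejér mean $\tilde s_j$ of order $d^6$ takes values in $[0,2\pi]$ and is within $d^{-2}$ of $s_j$ in $L^1[-d,d]$. With $Z=\sum_j\tilde s_j(x_j)$, it follows that $\sin Z-f_u^*\to0$ in probability, uniformly in $u$.

The summands of $Z$ are independent, so $\operatorname{Var}Z\le\pi^2d$. Let $T$ be the Taylor polynomial of the sine at $EZ$, of degree $m=\lceil C_\varepsilon\sqrt d\rceil$. By Chebyshev's inequality, $T(Z)$ approximates $\sin Z$ in probability to the fixed accuracy required by (1).

The function $T(Z)$ is a trigonometric polynomial. Its frequencies are sums of $m$ vectors from
$$\{\pi l\,\mathbf e_j/d:\ |l|\le d^6,\ j\le d\},$$
where $\mathbf e_j$ are the coordinate vectors. This set of frequencies has size $d^{O(m)}$ and does not depend on $u$. Since $0\le Z\le2\pi d$ everywhere, $T(Z)$ and its Fourier coefficients are bounded by $d^{O(m)}$.

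On $[-d,d]^d$, each of the corresponding sines and cosines is approximated within $\zeta$ by a staircase of $d^{O(1)}/\zeta$ sigmoids. Take $\zeta=d^{-Cm}$ and collect all these nodes. There are $d^{O(m)}$ of them, and (1) completes the proof.

(b) Choose at least $e^{d/C}$ and at most $e^{d}$ unit vectors with $|u\cdot u'|\le1/2$. Their targets are centered, have squared norm at most $1/2$, and satisfy $|Ef_u^*f_{u'}^*|\le e^{-K^2/2}$. Their Gram matrix therefore has norm at most $1$. Their squared projections onto the span of the features and the constants sum to at most $n+1$. Take the smallest projection. ∎

**Table 1.** Width for the family $\sin(d\,u\cdot x)$, $\|u\|=1$.

| Hidden layer | Goal | Width |
|---|---|---|
| Trained | Ranking | $O(d)$ |
| Untrained, designed | Ranking | $e^{O(\sqrt d\log d)}$ |
| Random, best normalized range | Ranking | $e^{\Theta(d)}$ |
| Random, any range | Ranking | at least $\exp(d^{c})$ |
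| Any untrained features | Least square ranking | $e^{\Omega(d)}$ |

## 5. Conclusion

A random sigmoid layer ranks low dimensional targets like a polynomial of degree about $\log n/\log(d/\log n)$, however its output weights are chosen. Changing the loss therefore cannot remove the exponential cost of ELM-based ranking. Changing the design of the untrained layer can reduce the exponent from $d$ to $\sqrt d\log d$, a saving that is unavailable for the least square risk.

Three questions remain open. Our matching upper bound uses a small range $r$, and we have not proved it for a prescribed range. For large ranges, the lower bound requires Gaussian inputs and reaches only $\exp(d^c)$. Finally, we do not know whether the exponent $\sqrt d$ is optimal among all untrained layers.
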